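\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{Eigenvalue Estimation from Bandit Feedback:\\
A Short Proof using a Residual Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the main theorem of Ohnishi, Ishikawa, Kuroki
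and Ikeda, which recovers eigenvalues of a nearly periodic linear system from
bandit feedback with sub-Gaussian noise. The algorithm and its threshold are
unchanged. We view the estimator as the solution of a linear equation that the
target matrix almost satisfies. A single identity then replaces the perturbation
theory of pseudo inverses, and also makes quantitative estimates on Jordan blocks
unnecessary. The only exponential sum that we need is a complete Gauss sum, whose
modulus we compute directly. The proof is self-contained, needs a weaker
condition on the sample size, and gives an explicit constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Estimating the spectrum of a linear system from noisy scalar measurements is a
basic task in system identification and signal processing
(cf.\ \citealp{hua1990,oymak2019}). For a periodic system, plain averaging removes
the oscillations together with the noise. \citet{ohnishi2024} resolved this by
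averaging against a quadratic phase. Their main result (Theorem~5.8 there) states
that a matrix computed from such averages converges at rate $N^{-1/2}$ to a matrix
that carries the observable eigenvalues of modulus one.

In this paper we ask: {\it how much machinery does this guarantee require?} We show
that elementary linear algebra, a Gauss sum and the Chernoff bound suffice. We
begin with the model and an outline of the argument.

\medskip
\noindent\textbf{The feedback model.}
An unknown matrix $M\in\R^{d\times d}$ moves an unknown initial state
$\theta\in\Theta\subset\R^d$. In round $t=1,2,\dots$ the learner selects $x_t$ from
a set of arms $D\subset\R^d$ and receives
\[
 r_t=x_t^\top M^t\theta+\eta_t,
\]
where $\eta_t$ is noise.

\medskip
\noindent\textbf{Brief overview of the proof.}
The algorithm builds two matrices $A_0,A_1$ from the rewards and returns
$A_1\hat A_0^\dagger$, where $\hat A_0$ is $A_0$ with its singular values below a
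threshold $\gamma$ set to zero. For any matrix $A$ we have the \emph{residual
identity}
\begin{equation}
 A-A_1\hat A_0^\dagger
 =A\,(I-A_0\hat A_0^\dagger)+(AA_0-A_1)\,\hat A_0^\dagger .
 \label{eq:identity}
\end{equation}
Writing the orbit as a sum of eigenvectors and a decaying transient exhibits a
matrix $A$, with the desired spectrum, for which the residual $AA_0-A_1$ consists
only of noise and transient. If these lie below the threshold, both terms of
\eqref{eq:identity} are $O(\gamma)$. If the transient is still too large for that,
the trivial bound $\|\hat A_0^\dagger\|\le1/\gamma$ is enough.

\medskip
\noindent\textbf{Our contributions.}
We prove the full statement of \citet[Theorem~5.8]{ohnishi2024} without using any
of its supporting results. The simplifications are the following.
\begin{itemize}
\item The pseudo inverse of the noiseless matrix is neither computed nor compared
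with $\hat A_0^\dagger$ (Lemma~\ref{lem:residual}).
\item We use nothing about the transient except that it is summable.
\item A direct calculation over one period replaces the quoted lower bound on Weyl
sums (Lemma~\ref{lem:gauss}).
\end{itemize}
As by-products, the sample size condition becomes $N\ge16L^{3/2}$, where $L$ is the
length of the period, and the constant is explicit (Theorem~\ref{thm:main}).

\medskip
\noindent\textbf{Notations.}
We write $[n]:=\{1,\dots,n\}$ and $\mathrm{e}(x):=e^{2\pi ix}$. The symbol $\|\cdot\|$
means the Euclidean norm for vectors and the spectral norm for matrices, and
$\|\cdot\|_F$ is the Frobenius norm. A matrix $Y$ has conjugate transpose $Y^*$,
Moore--Penrose pseudo inverse $Y^\dagger$ and singular values
$s_1(Y)\ge s_2(Y)\ge\cdots$.

\section{Motivations}
\label{sec:mot}
The original proof passes through twelve auxiliary statements. It imports a lower
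bound on Weyl sums that goes back to \citet{bourgain1993}, and a perturbation theorem
for pseudo inverses \citep{wedin1973,meng2010}. Most of its length has two causes.

\paragraph{Comparing pseudo inverses.}
To compare $\hat A_0^\dagger$ with its noiseless counterpart, one needs a formula for
the latter, and hence the images and kernels of a product of singular maps. The
theorem, however, concerns only the product $A_1\hat A_0^\dagger$, and
\eqref{eq:identity} treats this product directly.

\paragraph{Waiting for the transient.}
That comparison is made after the transient has dropped below the threshold.
Locating this moment calls for estimates on powers of Jordan blocks. An error bound
that is valid on both sides of the threshold removes the need to locate it.

\section{Related work}
\label{sec:rel}
The closest work is \citet{ohnishi2024}, and we know of no other proof of its
theorem. The model, the algorithm, the target matrix and the splitting of the data
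into periodic part, transient and noise all come from there. So do the ideas of
using random arms to obtain full rank and of controlling the noise entry by entry.

The individual tools in our proof are classical. The Vandermonde factorization in
Proposition~\ref{prop:factor} is the one behind the matrix pencil method
\citep{hua1990}. Identity \eqref{eq:identity} is a matrix form of the usual
splitting of the error of truncated least squares into a truncation term and a noise
term (cf.\ \citealp{hansen1987}). The fact that a threshold above the noise level
does not overestimate the rank is standard in low rank estimation \citep{bunea2011},
and \citet[Lemma~4.2]{zheng2025} use it for system identification. The weights
$\mathrm{e}(j^2/4L)$ form the sequence of \citet{chu1972} of length $2L$, and squaring
is the textbook way to find the modulus of a Gauss sum. Our contribution is to
combine these tools so that the rest of the original argument is not needed.

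Recent work on bandits with latent linear dynamics \citep{choi2026} or unknown
oscillators \citep{jayraj2026} aims at regret bounds, which are a different goal from
the spectral guarantee studied here.

\section{Problem definition}
\label{sec:problem}
This section describes the orbits under consideration and recalls the assumptions of
\citet{ohnishi2024}.

\subsection{Nearly periodic orbits}
\begin{definition}[Nearly periodic sequence]
A sequence $(y_t)_{t\ge t_0}$ in $\R^d$ is \emph{$\mu$-nearly periodic of length $L$}
if $\|y_{t+nL}-y_t\|<\mu$ for all $t\ge t_0$ and $n\ge1$.
\end{definition}

For an eigenvalue $\alpha$ of $M$, put $V_\alpha:=\ker(M-\alpha I)^d\subset\C^d$, and
let $\theta_\alpha$ be the component of $\theta$ in $V_\alpha$ with respect to
$\C^d=\bigoplus_\alpha V_\alpha$.

\begin{proposition}
\label{prop:orbit}
Fix $\mu>0$ and a positive integer $L$. Suppose that every orbit of $M$ starting in a
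linear subspace $\Theta\subset\R^d$ is eventually $\mu$-nearly periodic of length $L$.
If $\theta\in\Theta$, $|\alpha|\ge1$ and $\theta_\alpha\ne0$, then $\alpha^L=1$ and
$M\theta_\alpha=\alpha\theta_\alpha$.
\end{proposition}
\begin{proof}
The hypothesis for $n\theta$ gives $\limsup_t\|M^t(M^L-I)\theta\|\le\mu/n$ for every
$n\ge1$. Thus $(M^L-I)\theta$ lies in $\{y\in\C^d:M^ty\to0\}$. This subspace is
invariant and contains no eigenvector whose eigenvalue has modulus at least one, so it
is contained in $\bigoplus_{|\beta|<1}V_\beta$. Hence $(M^L-I)\theta_\alpha=0$. The
polynomials $z^L-1$ and $(z-\alpha)^d$, evaluated at $M$, both annihilate
$\theta_\alpha\neq0$, and so does their greatest common divisor. Since $z^L-1$ has
simple roots, this divisor must be $z-\alpha$.
\end{proof}

\subsection{Problem setting}
\begin{asm}[Arms]\label{asm:arms}
Every unit vector of $\R^d$ belongs to $D$.
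\end{asm}
\begin{asm}[Noise]\label{asm:noise}
There are $R\ge0$ and a filtration $(\mathcal F_t)_{t\ge0}$ such that $\eta_t$ and
$x_{t+1}$ are $\mathcal F_t$-measurable and
$\Exp[e^{\lambda\eta_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2R^2/2}$ for all
$\lambda\in\R$ and $t\ge1$.
\end{asm}
\begin{asm}[Near periodicity]\label{asm:periodic}
For some $\mu>0$, every orbit starting in $\Theta$ is eventually $\mu$-nearly periodic
of length $L$.
\end{asm}
\begin{asm}[Linearity]\label{asm:linear}
The dynamics is a linear map of the subspace $\Theta\subset\R^d$ to itself, given by
the matrix $M$.
\end{asm}
The original analysis takes $\Theta=\R^d$ \citep[Proposition~4.2]{ohnishi2024}.
Remark~\ref{rem:sets} also covers invariant sets $\Theta$ that are not subspaces.

Let $\alpha_1,\dots,\alpha_m$ be the distinct eigenvalues with $|\alpha|\ge1$ and
$\theta_\alpha\ne0$. Put $u_a:=\theta_{\alpha_a}$ and
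$v:=\sum_{|\alpha|<1}\theta_\alpha$. The $u_a$ are linearly independent, so $m\le d$,
and Proposition~\ref{prop:orbit} gives
\begin{equation}
 M^t\theta=\sum_{a=1}^m\alpha_a^tu_a+M^tv,\qquad \alpha_a^L=1 .
 \label{eq:orbit}
\end{equation}
The transient $M^tv$ decays geometrically, because $M$ has spectral radius less than
one on $\bigoplus_{|\alpha|<1}V_\alpha$. In particular,
\[
 \tau_N:=\sum_{t>N}\|M^tv\|\le\tau_0<\infty .
\]

\begin{definition}[$(\theta,d)$-distinct eigenvalues]
An eigenvalue $\beta$ of $M^d$ is called \emph{$(\theta,d)$-distinct} if $|\beta|=1$
and $\theta$ has a nonzero component in the corresponding generalized eigenspace of
$M^d$.
\end{definition}
That eigenspace is $\bigoplus_{\alpha^d=\beta}V_\alpha$. The numbers to be estimated are
therefore exactly $\alpha_1^d,\dots,\alpha_m^d$.

\section{Algorithm and theory}
\label{sec:theory}
We first recall the estimator, then analyze the periodic part of its data, and finally
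state the theorem.

\subsection{The estimator}
For $0\le j<N$, $s\in\{0,1\}$ and $k,\ell\in[d]$, let
\[
 t(j,s,k,\ell):=N+2d^2j+2d(k-1)+sd+\ell .
\]
These times run through $N+1,\dots,N+2d^2N$ without repetition. Define
$A_0(N),A_1(N)\in\C^{d\times d}$ by
\begin{equation}
 A_s(N)_{k\ell}:=\frac1N\sum_{j=0}^{N-1}\mathrm{e}\Big(\frac{j^2}{4L}\Big)\,
 r_{t(j,s,k,\ell)} .
 \label{eq:As}
\end{equation}
(The factor $1/N$ is missing from the entrywise display in \citet{ohnishi2024}, but is
present in their matrix formula for $A_s(N)$ and in their proof.)
Algorithm~\ref{alg:main} is their Algorithm~2.

\begin{algorithm}[ht]
\caption{Eigenvalue estimation \citep{ohnishi2024}}
\label{alg:main}
\textbf{Input}: length $L$; effective sample size $N$; threshold $\gamma(N)>0$
\begin{algorithmic}[1]
\State Choose $\tilde x_1,\dots,\tilde x_d$ independently and uniformly on the unit
sphere of $\R^d$.
\State Skip the first $N$ rounds. In round $t(j,s,k,\ell)$, pull $\tilde x_k$.
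\State Compute $A_0(N)$ and $A_1(N)$ from \eqref{eq:As}.
\State Form $\hat A_0(N)$ by setting to zero the singular values of $A_0(N)$ that are
smaller than $\gamma(N)$.
\State Return $A_1(N)\hat A_0(N)^\dagger$.
\end{algorithmic}
\end{algorithm}

\subsection{Eigenvalue estimation}
The average in \eqref{eq:As} multiplies a mode with eigenvalue $\alpha$ by the scalar
$g_N(\alpha^{2d^2})$, where
\[
 g_N(z):=\frac1N\sum_{j=0}^{N-1}\mathrm{e}\Big(\frac{j^2}{4L}\Big)z^j .
\]
The next lemma shows that no periodic mode is lost.

\begin{lemma}[Gauss sum]
\label{lem:gauss}
If $z^{2L}=1$ and $N\ge16L^{3/2}$, then $|g_N(z)|\ge1/(2\sqrt L)$.
\end{lemma}
\begin{proof}
The sequence $c_j:=\mathrm{e}(j^2/4L)z^j$ has period $2L$ and satisfies
$c_{j+h}\overline{c_j}=c_h\,\mathrm{e}(jh/2L)$. Its sum $S$ over one period therefore
obeys
\[
 |S|^2=\sum_{h=0}^{2L-1}c_h\sum_{j=0}^{2L-1}\mathrm{e}\Big(\frac{jh}{2L}\Big)=2L,
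\]
as the inner sum vanishes unless $h=0$. The range $0\le j<N$ consists of more than
$N/(2L)-1$ full periods and at most $2L-1$ further terms. Using $\sqrt{2L}\le L+1$, we
get
\[
 |g_N(z)|\ge\frac1{\sqrt{2L}}-\frac{3L}{N}
 \ge\Big(\frac1{\sqrt2}-\frac3{16}\Big)\frac1{\sqrt L}\ge\frac1{2\sqrt L}.\qedhere
\]
\end{proof}

Define $X\in\C^{d\times m}$, $K\in\C^{m\times d}$ and two diagonal matrices of size $m$
by
\[
 X_{ka}:=\alpha_a^{2d(k-1)}\,\tilde x_k^\top u_a,\qquad
 K_{a\ell}:=\alpha_a^\ell,\qquad
 \Lambda:=\diag(\alpha_a^d),\qquad
 G:=\diag\big(\alpha_a^N\,g_N(\alpha_a^{2d^2})\big).
\]
Substituting \eqref{eq:orbit} in \eqref{eq:As} shows that the periodic part
$\sum_a\alpha_a^tu_a$ contributes to $A_s(N)$ the matrix
\begin{equation}
 B_s:=X\Lambda^sGK .
 \label{eq:Bs}
\end{equation}
We put
\begin{equation}
 A:=X\Lambda X^\dagger,\qquad \chi:=\|X^\dagger\|\,\|K^\dagger\|,
 \label{eq:target}
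\end{equation}
with the convention $A=B_s=0$ and $\chi=1$ when $m=0$. Both $A$ and $\chi$ are
determined by $\theta$, $M$ and the arms. The matrix $A$ is the target of
\citet{ohnishi2024}, expressed through the eigenvectors $u_a$.

\begin{proposition}
\label{prop:factor}
Let $N\ge16L^{3/2}$. For almost every choice of the arms:
\begin{enumerate}
\item the eigenvalues of $A$ are $\alpha_1^d,\dots,\alpha_m^d$ and $d-m$ zeros;
\item $B_1=AB_0$, and $A$ vanishes on $\ker B_0^*$;
\item every nonzero singular value of $B_0$ is at least $1/(2\chi\sqrt L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume $m\ge1$. The determinant of the first $m$ rows of $X$ is a polynomial in
the coordinates of the arms, linear in each of $\tilde x_1,\dots,\tilde x_m$. It is not
the zero polynomial: at complex vectors dual to $u_1,\dots,u_m$, these rows form an
invertible diagonal matrix. Its real zeros thus form a Lebesgue null set. Since the arms
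are distributed as normalized independent Gaussian vectors, $X$ is almost surely
injective, that is, $X^\dagger X=I$.

Then $AX=X\Lambda$, and $A$ vanishes on $\ker X^\dagger=\ker X^*$, the orthogonal
complement of the image of $X$. This gives statement~1 and $B_1=AB_0$. Next, $K^*$ is
injective, because $K$ is a Vandermonde matrix with $m\le d$ distinct nonzero nodes, and
$\|G^{-1}\|\le2\sqrt L$ by Lemma~\ref{lem:gauss}. Hence $B_0^*=K^*G^*X^*$ has kernel
$\ker X^*$, and for $y$ orthogonal to this kernel,
\[
 \|B_0^*y\|\ge\frac{\|y\|}{\|K^\dagger\|\,\|G^{-1}\|\,\|X^\dagger\|}
 \ge\frac{\|y\|}{2\chi\sqrt L}.\qedhere
\]
\end{proof}

We can now state the main result. Its proof is completed in Appendix~\ref{app:proof}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{asm:arms}--\ref{asm:linear}, let $\delta\in(0,1]$,
$N\ge16L^{3/2}$ and
\[
 \gamma(N)=\frac{\sqrt{4d^2R^2\log(4d^2/\delta)}+1}{\sqrt N}.
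\]
Almost surely, the nonzero eigenvalues of the matrix $A$ in \eqref{eq:target} are exactly
the $(\theta,d)$-distinct eigenvalues. With probability at least $1-\delta$, the output of
Algorithm~\ref{alg:main} satisfies
\begin{align}
 \big\|A-A_1(N)\hat A_0(N)^\dagger\big\|
 &\le(1+2\|A\|)\max\Big\{4\chi\sqrt L\,\gamma(N),\ \frac{\tau_N}{\sqrt N}\Big\}
 \label{eq:sharp}\\
 &\le C\,\frac{R^2(\log(1/\delta)+1)+1}{\sqrt N},
 \label{eq:rate}
\end{align}
where $C:=(1+2\|A\|)\max\big\{4\chi\sqrt L\,\big(1+d\sqrt{\log(4d^2)}\big),\ \tau_0\big\}$.
\end{theorem}

\begin{remark}[Comparison with the original statement]
\citet[Theorem~5.8]{ohnishi2024} assert \eqref{eq:rate} under the stronger condition
\begin{equation}
 N\ge\max\Big\{16L^2,\
 \frac{(d-1)\log(1/\Delta)+\log(B_\theta\kappa^2)+d+6}{\Delta}+d\Big\}.
 \label{eq:oldN}
\end{equation}
Here $1-\Delta$ bounds the moduli of the eigenvalues inside the unit circle, $\kappa$ is
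the condition number of a Jordan basis, and $B_\theta$ is the radius of the orbit. Their
constant may depend on $\theta$, $M$, $d$, the arms, and a Weyl sum constant
$C_{\rm ws}(L)$, which by its definition is at least
$\lim_N|g_N(1)|^{-1}=\sqrt{2L}$. Replacing $\sqrt L$ by $C_{\rm ws}(L)$ in our $C$ gives a
constant with exactly these dependences. Thus Theorem~\ref{thm:main} contains their
theorem.
\end{remark}

\section{Discussion and conclusion}
We have derived the eigenvalue guarantee of \citet{ohnishi2024} from the factorization
\eqref{eq:Bs} and the identity \eqref{eq:identity}. We close with two comments.

\medskip
\noindent\textbf{Dependence on the transient:}
The transient disappears from the sharper bound \eqref{eq:sharp} for large $N$, since
$\tau_N$ decays geometrically. Some dependence of $C$ on it is unavoidable, even under
\eqref{eq:oldN}. Take $d=L=1$, $R=0$, $\theta=1$, $M=1-\Delta$ and
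$N=\lceil7/\Delta\rceil+1$, which satisfies \eqref{eq:oldN} for small $\Delta$. The
weights in \eqref{eq:As} alternate between $1$ and $i$, so
$|A_0(N)|\ge\frac12(1-\Delta)^{3N}$. As $\Delta\to0$ this lower bound tends to
$\frac12e^{-21}$, whereas $\gamma(N)\to0$. For small $\Delta$ the output is therefore
$1-\Delta$, while the target is $0$. Any constant valid in \eqref{eq:rate} is then at
least $(1-\Delta)\sqrt N$, which is unbounded. The original statement allows for this
through the dependence on $M$.

\medskip
\noindent\textbf{Scope:}
\citet{ohnishi2024} also give a separate algorithm for estimating the period. Its
analysis plays no role in the eigenvalue theorem, and we have not revisited it. We make no
claim that the dependence of \eqref{eq:sharp} on $d$ or $L$ is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}
The following lemma is deterministic. It uses Weyl's inequality for singular values,
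$|s_n(Y)-s_n(Z)|\le\|Y-Z\|$ for all $n$ \citep[Theorem~3.3.16]{horn1991}.

\begin{lemma}[Residual lemma]
\label{lem:residual}
Let $A,B,A_0,A_1\in\C^{d\times d}$ and $\gamma,\sigma>0$. Suppose that $A$ vanishes on
$\ker B^*$ and that every nonzero singular value of $B$ is at least $\sigma$. Let
$\hat A_0$ be $A_0$ with its singular values smaller than $\gamma$ set to zero, and put
$\varepsilon:=\max\{\|A_0-B\|,\|A_1-AB\|\}$. Then
\[
 \|A-A_1\hat A_0^\dagger\|\le(1+2\|A\|)\cdot
 \begin{cases}
  2\gamma/\sigma&\text{if }\varepsilon<\gamma,\\
  \varepsilon/\gamma&\text{if }\varepsilon\ge\gamma.
 \end{cases}
\]
\end{lemma}
\begin{proof}
The matrix $P:=I-A_0\hat A_0^\dagger$ is the orthogonal projection onto the span of the
discarded left singular vectors of $A_0$, so $\|A_0^*P\|\le\gamma$. Since
$AA_0-A_1=A(A_0-B)-(A_1-AB)$, identity \eqref{eq:identity} gives
\begin{equation}
 \|A-A_1\hat A_0^\dagger\|\le\|AP\|+(1+\|A\|)\,\varepsilon\,\|\hat A_0^\dagger\| .
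 \label{eq:two}
\end{equation}
If $\varepsilon\ge\gamma$, the bounds $\|AP\|\le\|A\|$ and
$\|\hat A_0^\dagger\|\le1/\gamma$ prove the claim.

Let $\varepsilon<\gamma$. For any $y$, the component of $y$ orthogonal to $\ker B^*$ has
norm at most $\|B^*y\|/\sigma$, and $A$ annihilates the other component. Hence
\[
 \|AP\|\le\frac{\|A\|}{\sigma}\|B^*P\|
 \le\frac{\|A\|}{\sigma}\big(\|A_0^*P\|+\varepsilon\big)\le\frac{2\gamma}{\sigma}\|A\| .
\]
If $s_n(A_0)\ge\gamma$, Weyl's inequality gives $s_n(B)>0$, and then
$\sigma\le s_n(B)\le s_n(A_0)+\gamma\le2s_n(A_0)$. Thus $\|\hat A_0^\dagger\|\le2/\sigma$.
Inserting these two bounds in \eqref{eq:two} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim on the spectrum is statement~1 of Proposition~\ref{prop:factor}. Write
$\gamma=\gamma(N)$ and $A_s(N)=B_s+T_s+E_s$, where $T_s$ and $E_s$ are the contributions
of $M^tv$ and of $\eta_t$ to \eqref{eq:As}.

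The sampling times are distinct and exceed $N$, so the moduli of the entries of $T_s$ sum
to at most $\tau_N/N$. Hence $\|T_s\|\le\tau_N/N$. Apply Lemma~\ref{lem:noise} with
$u=2\log(4d^2/\delta)$ to each of the $2d^2$ entries of $E_0$ and $E_1$. Outside an event
of probability at most $8d^2e^{-u}=\delta^2/(2d^2)\le\delta$, we obtain
$\|E_s\|_F\le\sqrt{2ud^2R^2/N}=\gamma-1/\sqrt N$ for both values of $s$, and so
\[
 \varepsilon:=\max_{s=0,1}\|A_s(N)-B_s\|\le\gamma-\frac1{\sqrt N}+\frac{\tau_N}N .
\]
By Proposition~\ref{prop:factor}, Lemma~\ref{lem:residual} applies with $B=B_0$ and
$\sigma=1/(2\chi\sqrt L)$. In its first case, $2\gamma/\sigma=4\chi\sqrt L\,\gamma$. In its
second case, $\varepsilon\ge\gamma\ge1/\sqrt N$ gives
\[
 \frac\varepsilon\gamma\le1+\sqrt N(\varepsilon-\gamma)\le\frac{\tau_N}{\sqrt N}.
\]
This proves \eqref{eq:sharp}. Finally, put $\rho:=R\sqrt{\log(1/\delta)+1}$. Since
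$\log(4d^2/\delta)\le\log(4d^2)\,(\log(1/\delta)+1)$,
\[
 \sqrt N\gamma\le2\rho\,d\sqrt{\log(4d^2)}+1
 \le\big(1+d\sqrt{\log(4d^2)}\big)(\rho^2+1).
\]
Together with $\tau_N\le\tau_0$, this gives \eqref{eq:rate}.
\end{proof}

\begin{remark}[Invariant sets that are not subspaces]
\label{rem:sets}
If $\Theta$ is only an invariant set, Assumption~\ref{asm:periodic} no longer forces
$\alpha^L=1$; consider a rotation of the unit circle with $\mu=3$. The orbit is still
bounded. For $\alpha\ne0$, the vector $M^t\theta_\alpha$ is $\alpha^t$ times a polynomial
in $t$. Hence $\theta_\alpha=0$ for $|\alpha|>1$, and $M\theta_\alpha=\alpha\theta_\alpha$
for $|\alpha|=1$. Keep in the list $\alpha_1,\dots,\alpha_m$ only the eigenvalues with
$\alpha^{4d^2L}=1$, to which Lemma~\ref{lem:gauss} applies. For any other $\alpha$ of
modulus one, summing a geometric series in each residue class modulo $2L$ gives
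$N|g_N(\alpha^{2d^2})|\le4L/|1-\alpha^{4d^2L}|$. Such a mode can be moved into $T_s$ at the
cost of adding $4dL\|\theta_\alpha\|/|1-\alpha^{4d^2L}|$ to $\tau_N$ and $\tau_0$. So
\eqref{eq:sharp} and \eqref{eq:rate} persist, and every nonzero eigenvalue of $A$ is still
$(\theta,d)$-distinct. The algorithm averages the omitted modes away.
\end{remark}

\section{Azuma--Hoeffding inequality with complex weights}
\begin{lemma}
\label{lem:noise}
Under Assumption~\ref{asm:noise}, fix times $t_1<\dots<t_N$, complex numbers
$w_1,\dots,w_N$ of modulus one, and $u>0$. Then
\[
 \Pr\Big[\Big|\sum_{j=1}^Nw_j\eta_{t_j}\Big|^2>2uR^2N\Big]\le4e^{-u}.
\]
\end{lemma}
\begin{proof}
For real $b_1,\dots,b_N$, put $Y:=\sum_jb_j\eta_{t_j}$ and $\nu:=R^2\sum_jb_j^2$.
Successive conditioning gives $\Exp\,e^{\lambda Y}\le e^{\lambda^2\nu/2}$ for all real
$\lambda$. Markov's inequality with $\lambda=\pm\sqrt{2u/\nu}$ yields
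$\Pr[Y^2>2u\nu]\le2e^{-u}$. If $\nu=0$, then $Y=0$ almost surely and the same bound holds.
Apply this with $b_j=\operatorname{Re}w_j$ and with $b_j=\operatorname{Im}w_j$. The two
values of $\nu$ add up to $R^2N$, so a union bound proves the claim.
\end{proof}

\end{document}
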